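# The Price of Locality in Ego-Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ego-splitting framework of Epasto, Lattanzi and Paes Leme, each node divides itself into personas by looking at its ego-net. The hope is that the persona graph then falls apart into disjoint clusters. We determine how well this can work in the worst case, charging one unit per split and one unit per edge edit needed to turn the persona graph into disjoint cliques.

We construct $n$-node graphs that are edge-disjoint unions of cliques and can be disentangled perfectly with $O(n^{3/2})$ splits, but on which every local algorithm has worst-case expected cost $\Omega(n^2)$. The bound is unconditional. It allows identifiers, shared randomness, unlimited computation and an optimal global step. The standard Pivot algorithm, run on ego-nets, matches the resulting factor $\Omega(\sqrt n)$. Looking $R$ hops away still loses a factor $\Omega(\sqrt n/R^{5/2})$.

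We also show that the classical cluster size $d^2-d+2$, from which ego-nets identify edge-disjoint cliques with $d$ clusters per node, is asymptotically the right threshold when $d-1$ is a prime power and identifiers come from a polynomial range.

## KEYWORDS

Overlapping clustering; ego-nets; vertex splitting; locality lower bounds.

## 1 INTRODUCTION

Communities in real networks overlap, while most scalable clustering algorithms return partitions. The ego-splitting framework [10] bridges this gap in two steps. In the local step, each node $u$ partitions its ego-net, the graph induced by its neighbors, and is replaced by one *persona* per part. In the global step, an ordinary partitioning algorithm is run on the resulting persona graph.

Epasto, Lattanzi and Paes Leme prove that using connected components in both steps reconstructs randomly placed clusters for a range of parameters. They suggest that better partitioning algorithms may give guarantees in harder models. We ask how far this program can go.

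The most favorable input with arbitrary memberships has no noise: each cluster is a clique, and each edge belongs to exactly one cluster. A perfect splitting then exists, in which every node takes one persona per cluster and the persona graph is a disjoint union of cliques. Can the nodes find it, or any other splitting of comparable quality?

A small example shows the difficulty. Place the nodes on the integers and take the triangles $\{x,x+1,x+3\}$ as clusters. Their mirror images $\{x,x+2,x+3\}$ produce exactly the same edges. On a long finite interval the two families produce graphs that differ only near the ends, so a node in the middle cannot tell which family to follow. In this example little is lost by guessing or by splitting every edge. We build a version in which every strategy is expensive.

**Our Contribution.** The cost of a splitting is the number of splits plus the edit distance from the persona graph to a disjoint union of cliques. We prove three results.

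- *A lower bound for the whole framework.* Every local algorithm that sees $R$ hops has approximation ratio $\Omega(\sqrt n/R^{5/2})$, already on noiseless inputs (Section 4). For ego-nets, it must create $\Omega(m)$ personas or leave $\Omega(m)$ errors, where $m$ is the number of edges. Up to a constant, this is the cost of giving every edge its own personas.
- *A matching algorithm.* Running Pivot in each ego-net has expected ratio $O(\sqrt n)$ on all graphs (Section 5). So the optimal ratio is $\Theta(\sqrt n)$ for every constant radius.
- *A threshold in the cluster size.* On noiseless inputs with at most $d$ clusters per node, a classical argument gives exact reconstruction from ego-nets if all clusters have at least $d^2-d+2$ nodes. At size $(d-1)^2$, we show that every ego-net algorithm needs $\Omega(d^2)$ personas per node or leaves $\Omega(m)$ errors (Section 6). Here $d-1$ is a large prime power, and identifiers are chosen adversarially from a polynomial range.

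## 2 RELATED WORK

Rees and Gallagher [19] and Coscia et al. [8] build overlapping communities from ego-net partitions. The persona graph was introduced in [10] and later used for node embeddings [11]. Arora et al. [3] prove recovery guarantees under assumptions on the neighborhoods. These works give algorithms. We know of no earlier lower bound that covers every choice of local algorithm in ego-splitting.

Our cost is that of cluster editing with exclusive vertex splitting, due to Abu-Khzam et al. [1], with the splits performed first. It extends correlation clustering [4]. Firbas et al. [13] prove NP-hardness results for clustering by vertex splitting, and Bentert et al. [5] give a 7-approximation for a more permissive splitting operation. That literature concerns running time. Our lower bounds concern the information available to a node, and they hold with unlimited time.

We borrow several ideas. Running a local algorithm on an infeasible graph that looks feasible locally goes back to Linial [17]. Coiteux-Roy et al. [7] use a version in which a few feasible pieces cover the infeasible graph, as we do. The parabola as a set with distinct differences comes from Erdős and Turán [12], and it is standard that such a set and its negative have the same differences. Bounding clique partitions by a quadratic form is an idea of Hoffman [15]. Pivot and its triangle-packing analysis are due to Ailon, Charikar and Newman [2].

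The size bound $d^2-d+2$ is classical [9, 18], and the graph of Section 6 is the bilinear forms graph [6]. Lemma 6.3 is in the spirit of the theorem of Kahn, Saks and Smyth [16] on nearly unique covers by subcubes, but it applies to arbitrary bounded functions. One of its steps averages information over coordinates, as in [14].

## 3 LOCAL SPLITTING PROBLEM

Let $G=(V,E)$ have $n$ nodes and $m$ edges, and let $N_u$ be the set of neighbors of $u$. A *splitting* $\pi$ gives each node $u$ a partition $\pi_u$ of $N_u$ into non-empty parts. The *persona graph* $G_\pi$ has one node for each part. For every edge $uv$ it has one edge, joining the persona of $u$ that contains $v$ to the persona of $v$ that contains $u$. These are Steps 1–3 of [10].

Nodes carry distinct identifiers from $\{1,\dots,n^3\}$. A *radius-$R$ rule* computes $\pi_u$ as an arbitrary function of:

- $n$ and the identifier of $u$;
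- the subgraph induced by the nodes within distance $R$ of $u$, with their identifiers;
- a random string shared by all nodes.

Private coins can be read from the shared string, so every local algorithm allowed in [10] is a radius-1 rule.

A *$(d,s)$-clique system* is a family of edge-disjoint cliques, each with at least $s\ge2$ nodes, such that every node is in at most $d$ of them. Its graph is the union of the cliques. Its *ground-truth splitting* gives each node one persona per clique containing it.

### 3.1 Evaluating a splitting

A *disagreement* of a partition of a graph $F$ is an edge between two parts or a non-adjacent pair inside a part. Let $\mathrm{dis}(F)$ be the minimum number of disagreements over all partitions. Let $\mathrm{per}(G_\pi)$ be the number of personas, and let $n'$ be the number of non-isolated nodes of $G$. Define

$$\mathrm{cost}(\pi)=\mathrm{per}(G_\pi)-n'+\mathrm{dis}(G_\pi),\qquad \mathrm{OPT}(G)=\min_\pi \mathrm{cost}(\pi).$$

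A rule has *ratio* $\alpha$ if $\mathbb E[\mathrm{cost}]\le\alpha\cdot\mathrm{OPT}(G)$ for all $n$-node graphs and all identifiers. Since $\mathrm{dis}$ is a minimum, our lower bounds hold for every global algorithm.

A bound on the whole framework has to charge for the persona graph itself. Otherwise the local step could give every edge its own personas and hand the original problem to an unrestricted global step.

## 4 A LOWER BOUND FOR EVERY LOCAL RULE

**Theorem 4.1.** *Let $R\ge1$ and $\ell=2R+3$, and let $s\ge32\ell$ be prime. There are two isomorphic graphs $G^+$ and $G^-$ on the same $(\ell+1)s^2$ nodes, each the graph of an $(s,s)$-clique system, with the following property. For any fixed identifiers, every radius-$R$ rule satisfies*

$$\mathbb E[\mathrm{per}+6\,\mathrm{dis}]\ \ge\ \frac{m}{32\ell^2}$$

*on at least one of the two graphs. Their ground-truth splittings have $\mathrm{per}=2m/(s-1)$ and $\mathrm{dis}=0$.*

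**Corollary 4.2.** *There is a constant $c>0$ such that, for $1\le R\le cn^{1/5}$, every radius-$R$ rule has ratio $\Omega(\sqrt n/R^{5/2})$, even on graphs of clique systems.*

**Example 4.3.** For ego-nets we have $\ell=5$, $n=6s^2$ and $m=\Theta(n^2)$. The ground truth uses fewer than $\sqrt n$ personas per node. Every local algorithm has $\mathbb E[\mathrm{per}+6\,\mathrm{dis}]\ge m/800$ on one of the two graphs.

**Example 4.4.** A polylogarithmic radius still loses a factor $n^{1/2-o(1)}$. A constant ratio requires radius $\Omega(n^{1/5})$.

### 4.1 Proof of Main Theorem

We will build a third graph $H$ that has no good splitting, although each of its nodes sees what it would see in $G^+$ or in $G^-$. We need two tools. The first certifies that a graph has no good splitting.

**Lemma 4.5.** *For every graph $G$, splitting $\pi$ and vector $y\in[-1,1]^V$,*

$$\mathrm{per}(G_\pi)+2\,\mathrm{dis}(G_\pi)\ \ge\ -2\sum_{uv\in E}y_uy_v .$$

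*Proof.* Give each persona the value of its node, and take an optimal partition of $G_\pi$. The set of pairs inside parts differs from the edge set of $G_\pi$ in $\mathrm{dis}(G_\pi)$ pairs. The edges of $G_\pi$ are in bijection with $E$. Summing over the parts $K$,

$$0\le\sum_K\Big(\sum_{x\in K}y_x\Big)^2\le \mathrm{per}(G_\pi)+2\sum_{uv\in E}y_uy_v+2\,\mathrm{dis}(G_\pi).\qquad\square$$

The second tool bounds $\mathrm{dis}$ piece by piece. An *open triple* is a set of three nodes spanning exactly two edges. The *Pivot* algorithm [2] scans the nodes in uniformly random order. A node that is still unclustered becomes a pivot and forms a part with its unclustered neighbors.

**Lemma 4.6.** *If every open triple of a graph $F$ lies inside $U_1$ or inside $U_2$, then*

$$\mathrm{dis}(F)\le3\,\mathrm{dis}(F[U_1])+3\,\mathrm{dis}(F[U_2]).$$

*Proof.* We recall the analysis of [2]. For an open triple $T$, let $p_T$ be the probability that one of its nodes becomes a pivot while all three are unclustered. When this happens, the pivot is uniform in $T$ and the opposite pair becomes a disagreement. Every disagreement of Pivot arises in this way exactly once. Hence $\mathrm{dis}(F)\le\sum_Tp_T$, and $\sum_{T\supset e}p_T/3\le1$ for every pair $e$.

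Any partition of $F[U_i]$ has a disagreement in each open triple inside $U_i$. Therefore $\sum_{T\subseteq U_i}p_T/3\le\mathrm{dis}(F[U_i])$. Adding the two bounds proves the lemma. □

**The construction.** We work in the group $\mathbb Z\times\mathbb F_s^2$ and call $\{j\}\times\mathbb F_s^2$ *layer $j$*. The node set $V$ consists of layers $0,\dots,\ell$. Choose positive integers $a>b$ with

$$a+b=s,\qquad \gamma:=\frac{a-b}{s}\in\Big[\frac1{16\ell},\frac1{8\ell}\Big].$$

This is possible because $[s/(16\ell),s/(8\ell)]$ has length at least 2, so it contains an odd integer. Fix $h:\mathbb F_s\to\{0,1\}$ with $a$ zeros and $b$ ones, and put

$$B=\{(h(t),t,t^2):t\in\mathbb F_s\}.$$

Let $\mathcal S^+$ consist of the translates $x+B$ contained in $V$, and let $\mathcal S^-$ consist of the translates $x-B$ contained in $V$. Let $G^\pm$ be the union of the cliques on the sets of $\mathcal S^\pm$. A clique of $\mathcal S^+$ has $a$ nodes in some layer $j$ and $b$ nodes in layer $j+1$. In $\mathcal S^-$ these numbers are reversed.

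**Lemma 4.7.** *The following hold.*

1. *Each of $\mathcal S^\pm$ is an $(s,s)$-clique system with $\ell s^2$ cliques, and $G^+\cong G^-$.*
2. *Edges join equal or consecutive layers. The two graphs differ only in edges inside layer $0$ or inside layer $\ell$.*
3. *Layer $0$ spans $s^2\binom a2$ edges in $G^+$ and $s^2\binom b2$ edges in $G^-$.*

*Proof.* For $t\ne t'$, the pair $(t-t',\,t^2-t'^2)$ determines $t+t'$, and hence $t$ and $t'$. So a non-zero group element has at most one representation $g-g'$ with $g,g'\in B$.

If distinct nodes $u,v$ satisfy $v-u=g-g'$, then they lie in exactly one translate of $B$, namely $(u-g')+B$. They also lie in exactly one translate of $-B$, namely $(u+g)-B$. All other pairs lie in no translate of either kind. Each node lies in $s$ translates of each kind, and $x\mapsto(\ell,0,0)-x$ exchanges the two families. This gives (1).

Every translate occupies two consecutive layers. So a translate containing $u,v\in V$ can leave $V$ only if both nodes are in layer $0$ or both are in layer $\ell$. This gives (2). Finally, $s^2$ cliques of each family meet layer $0$, in $a$ and $b$ nodes respectively, which gives (3). □

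In particular $m=\ell s^3(s-1)/2$, and each ground-truth splitting has $\ell s^3=2m/(s-1)$ personas.

Let $H$ be obtained from $G^+$ by replacing the edges inside layer $0$ with those of $G^-$.

**Lemma 4.8.** *Every splitting $\pi$ of $H$ has $\mathrm{per}(H_\pi)+2\,\mathrm{dis}(H_\pi)\ge m/(16\ell^2)$, where $m$ is the number of edges of $G^+$.*

*Proof.* Give the nodes of layer $j$ the value $(-b/a)^{\ell-j}$. These values sum to zero on each clique of $\mathcal S^+$, so the products $y_uy_v$ over the edges of that clique have a negative sum. Hence $\sum_{uv\in E(G^+)}y_uy_v\le0$. By Lemma 4.7(3),

$$-2\sum_{uv\in E(H)}y_uy_v\ \ge\ s^2\big(a(a-1)-b(b-1)\big)\Big(\frac ba\Big)^{2\ell}=\frac{2m\gamma}{\ell}\Big(\frac ba\Big)^{2\ell}.$$

Since $b/a=(1-\gamma)/(1+\gamma)\ge1-2\gamma$, we have $(b/a)^{2\ell}\ge1-4\gamma\ell\ge1/2$. The right side is therefore at least $m/(16\ell^2)$, and Lemma 4.5 applies. □

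*Proof of Theorem 4.1.* Fix the random string and run the rule on $G^+$, $G^-$ and $H$. Call the persona graphs $F^+$, $F^-$ and $F$.

A node in a layer $j\ge R+1$ cannot see layer $0$, so it makes the same choice in $H$ as in $G^+$. Let $U_1$ be the set of personas of these nodes. Then $F[U_1]$ is an induced subgraph of $F^+$.

Likewise, a node in a layer $j\le\ell-R-1=R+2$ makes the same choice in $H$ as in $G^-$. If $U_2$ is the set of personas of these nodes, then $F[U_2]$ is an induced subgraph of $F^-$.

The sets $U_1$ and $U_2$ cover $F$. An open triple spans at most three consecutive layers, so it lies inside one of them. Passing to an induced subgraph cannot increase $\mathrm{dis}$. Lemmas 4.6 and 4.8 now give

$$\frac m{16\ell^2}\le \mathrm{per}(F)+2\,\mathrm{dis}(F)\le\sum_{\sigma\in\{+,-\}}\big(\mathrm{per}(F^\sigma)+6\,\mathrm{dis}(F^\sigma)\big).$$

Take expectations and choose the larger of the two terms. □

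*Proof of Corollary 4.2.* Choose a prime $s$ between $\frac12\sqrt{n/(\ell+1)}$ and $\sqrt{n/(\ell+1)}$, and pad the graphs with isolated nodes. If $c$ is small enough, then $s\ge1000\ell^2$. Both $\mathrm{OPT}$ and $n'$ are at most $2m/(s-1)$. On one of the graphs the expected cost is at least $m/(192\ell^2)-n'$. So the ratio is at least $(s-1)/(384\ell^2)-1=\Omega(\sqrt n/R^{5/2})$. □

**Remarks about the model.** Since $G^+\cong G^-$, the bound holds even for a rule that knows the input up to isomorphism. The rule is not asked to find the planted clusters, as any cheap splitting would do. The proof does use the fact that each edge appears once in the persona graph, as it does in [10]. It says nothing about methods that copy an edge into several clusters for free.

## 5 A MATCHING GUARANTEE

**Theorem 5.1.** *The radius-1 rule that runs Pivot on each ego-net has ratio $O(\sqrt n)$.*

Together with Corollary 4.2, this shows that the best ratio at any constant radius is $\Theta(\sqrt n)$. Using Pivot for the global step as well loses only a further factor of 3 [2].

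### 5.1 Proof of the guarantee

For a non-empty node set $P$ in a graph, let $\beta(P)$ count the non-adjacent pairs inside $P$ and the edges leaving $P$. Run Pivot, and let $x$ be the first node of $P$ in the random order. A node of $P$ is *kept* if $x$ is a pivot and the node lies in the part of $x$.

**Lemma 5.2.** *The expected number of nodes of $P$ that are not kept is at most $2\beta(P)/|P|$.*

*Proof.* A node $v\in P$ is kept unless $v\neq x$ is non-adjacent to $x$, or some neighbor of $v$ or of $x$ outside $P$ precedes $x$. The node $x$ is uniform in $P$. Given $x$, a fixed outside node precedes it with probability $1/(|P|+1)$. Take a union bound and sum over $v$. □

Discard isolated nodes and put $z=\mathrm{OPT}(G)$. Take an optimal splitting and an optimal partition of its persona graph. Replace each part by its set of underlying nodes, and call these sets *clusters*, counted with multiplicity.

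Let $d_u$ be the number of clusters containing $u$, and let $\mu_{uv}$ be the number containing both $u$ and $v$. Put $\varepsilon_{uv}=|\mu_{uv}-\mathbf 1[uv\in E]|$ and $e_u=\sum_v\varepsilon_{uv}$. The personas of $u$ and $v$ account for at least $\varepsilon_{uv}$ disagreements, so

$$\sum_u(d_u-1)+\sum_{\{u,v\}}\varepsilon_{uv}\le z. \tag{1}$$

Consequently, for any pairwise disjoint sets $V_C\subseteq C$ indexed by clusters,

$$\sum_C\sum_{D\ne C}|D\cap V_C|^2\le2z. \tag{2}$$

Indeed, the left side counts a node $v$ at most $d_v-1$ times and a pair $\{v,w\}$ at most $2\varepsilon_{vw}$ times.

For $u\in C$, define $P(u,C)=\{v\in C\setminus\{u\}:\varepsilon_{uv}=0\}$. For fixed $u$, these are disjoint subsets of $N_u$, and they miss at most $e_u$ neighbors. Let $\lambda(u,C)$ be the expected number of nodes of $P(u,C)$ that are not kept in the ego-net of $u$. Let $\Lambda=\sum_{u}\sum_{C\ni u}\lambda(u,C)$.

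**Lemma 5.3.** $\mathbb E[\mathrm{cost}]\le7z+4\Lambda$.

*Proof.* If the first node of $P(u,C)$ is a pivot, assign the corresponding persona of $u$ to $C$. Different clusters receive different personas. Form one part for each cluster, and leave unassigned personas as singletons.

Call an edge $uv$ *good* if $\varepsilon_{uv}=0$ and each endpoint is kept in the ego-net of the other. Let $Y$ count the other edges, so that $\mathbb E[Y]\le z+\Lambda$.

Good edges are not cut. A non-adjacent pair inside a part comes either from a non-good edge with $\varepsilon_{uv}=0$, counted once, or from a pair with $\varepsilon_{uv}>0$, counted at most $\mu_{uv}\le2\varepsilon_{uv}$ times. So there are at most $2Y+2z$ disagreements. Every unassigned persona meets a non-good edge, so there are at most $z+2Y$ splits. □

In the ego-net of $u$, let $\beta'(u,C)$ count the non-adjacent pairs inside $P(u,C)$ and the edges from $P(u,C)$ to the other sets $P(u,C')$. For non-empty $P=P(u,C)$, Lemma 5.2 gives

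$$\lambda(u,C)\le\min\big\{|P|,\ 2e_u+2\beta'(u,C)/|P|\big\}. \tag{3}$$

**Lemma 5.4.** *For any set $\mathcal B$ of $k\ge1$ clusters containing $u$, we have $\sum_{C\in\mathcal B}\beta'(u,C)\le4z\sqrt{kd_u}$.*

*Proof.* Pairs with $\varepsilon_{vw}>0$ contribute at most $2z$. Any other counted pair is an edge between two sets $P(u,C)$ and $P(u,C')$, and it lies in some cluster $D$. We have $u\notin D$, since otherwise $D$ would equal both $C$ and $C'$.

Put $x_{D,C}=|D\cap P(u,C)|$. By Cauchy–Schwarz and (2), these edges contribute at most

$$\sum_{D\not\ni u}\Big(\sum_{C\in\mathcal B}x_{D,C}\Big)\Big(\sum_{C\ni u}x_{D,C}\Big)\le\sqrt{kd_u}\sum_{D\not\ni u}\sum_{C\ni u}x_{D,C}^2\le2z\sqrt{kd_u}.\qquad\square$$

*Proof of Theorem 5.1.* By Lemma 5.3, it suffices to show that $\Lambda=O(\sqrt n\,z)$.

*Case $z\le n$.* Call $u$ *clean* if $d_u=1$ and $e_u=0$. For such a node, $P(u,C)=N_u=C\setminus\{u\}$. Let $\bar e(C)$ be the number of non-edges in $C$. By Lemma 5.2 and (1), the clean nodes contribute at most

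$$\sum_{C:\,|C|\ge2}|C|\cdot\frac{2\bar e(C)}{|C|-1}\le4z.$$

For any other node $u$, the sets $P(u,C)$ of size at most $\sqrt n$ contribute at most $\sqrt n\,d_u$. There are at most $\sqrt n$ larger sets. By (3) and Lemma 5.4, they contribute at most $2\sqrt n\,e_u+8zd_u/\sqrt n\le2\sqrt n\,e_u+8\sqrt n\,d_u$. A node that is not clean has $d_u\le2(d_u-1+e_u)$, so (1) bounds the total by $O(\sqrt n\,z)$.

*Case $z>n$.* Repeatedly choose a cluster $C$ with the most uncovered nodes, and let $V_C$ be those nodes, until all nodes are covered. Put $V_C=\emptyset$ for the remaining clusters.

For $u\in V_C$, inequality (3) and Lemma 5.4 with $k=1$ give $\lambda(u,C)\le2e_u+\sqrt{8zd_u}$. Since $\sum_ud_u\le n+z\le2z$, these terms sum to at most $4z+4\sqrt n\,z$.

The remaining terms sum to at most $\sum_D|D'||D|$, where $D'=D\setminus V_D$. Put $y_D=\sum_{C\ne D}|D\cap V_C|^2$. If $|D|\le\sqrt n$, then $|D'||D|\le\sqrt n\,y_D$. Otherwise, call $V_C$ *big* if $|V_C|\ge|D|/2$. There are at most $2n/|D|$ big sets, and the greedy process picks them first.

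- If $V_D$ is big, then other big sets cover $D'$. Cauchy–Schwarz gives $|D'|^2\le2ny_D/|D|$. Hence $|D'||D|\le2\sqrt{ny_D|V_D|}\le\sqrt n\,(y_D+|V_D|)$.
- If $V_D$ is not big, then the big sets cover more than half of $D$, or the process would have picked another big set. So $|D|^2/4\le2ny_D/|D|$, which gives $|D|^2\le8\sqrt n\,y_D$.

By (2), the total is at most $\sqrt n\,(16z+n)\le17\sqrt n\,z$. □

## 6 HOW LARGE MUST THE CLUSTERS BE?

In Theorem 4.1 the cluster size equals the maximum number of clusters per node. Much larger clusters are easy to find, by the following classical argument [9, 18].

**Proposition 6.1.** *If $s\ge d^2-d+2$, a radius-1 rule finds the ground-truth splitting of every $(d,s)$-clique system. Connected components then return exactly the clusters.*

*Proof.* Two clusters share at most one node, so a node outside a cluster has at most $d$ neighbors in it. A clique contained in no cluster therefore meets each cluster in at most $d$ nodes, and it has at most $1+d(d-1)$ nodes. So the maximal cliques with at least $d^2-d+2$ nodes are exactly the clusters. Each node sees those that contain it. □

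The size bound cannot be lowered by more than $d$, even if we accept any splitting with few personas and few disagreements.

**Theorem 6.2.** *Let $q\ge500$ be a prime power and let $d=q+1$. There is a $(d,(d-1)^2)$-clique system, with $n=q^4$ and $m\ge nq^3/2$, such that every radius-1 rule satisfies*

$$\mathbb E[\mathrm{dis}+q\cdot\mathrm{per}]\ge m/4000$$

*for some assignment of distinct identifiers from $\{1,\dots,n^3\}$.*

Thus a rule that leaves $o(m)$ disagreements needs $\Omega(d^2)$ personas per node on average, although $d$ suffice.

### 6.1 Proof of the threshold

In a good splitting, the common neighbors of $u$ and $v$ that place them in the same persona should form roughly one clique. We regard these common neighbors as bidders for the edge $uv$. The next lemma says that symmetric bidders who share little information cannot avoid conflicts.

**Lemma 6.3.** *Let $\xi_1,\dots,\xi_N$ be independent variables with finite ranges. Let $W$ be a set of $M$ bidders with a symmetric, irreflexive conflict relation. Bidder $w$ has a view $S_w\subseteq[N]$ and a bid $X_w\in[0,1]$ that depends only on $(\xi_i)_{i\in S_w}$. Assume that:*

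1. *all bids have the same expectation;*
2. *each bidder conflicts with at least $M/2$ others;*
3. *for every $w$ and $i\in S_w$, at most $\delta M$ bidders in conflict with $w$ have $i$ in their view, where $\delta\ln(2M)\le1/64$.*

*Put $Z=\sum_wX_w$, and let $\Phi$ be the sum of $X_wX_{w'}$ over ordered conflicting pairs. Then*

$$\mathbb E\big[\Phi\,\mathbf 1_{Z\le2}\big]+12\,\mathbb E|Z-1|\ge1/64.$$

*Proof.* We may assume that $\nu=\mathbb E[Z]$ lies in $[1/2,3/2]$. Put $p_w(t)=\mathbb E[X_w\mid\xi_1,\dots,\xi_t]$ and $\rho_w(t)=p_w(t)/p_w(t-1)$, with $0/0=1$. The factor $\rho_w(t)$ depends only on coordinates in $S_w\cap[t]$. It averages to 1 over $\xi_t$, and it equals 1 if $t\notin S_w$.

Let $P_w$ be the distribution with density $\prod_t\rho_w(t)=MX_w/\nu\le2M$. The numbers $k_w(t)=\mathbb E_{P_w}\ln\rho_w(t)$ are conditional relative entropies. So they are non-negative, and their sum is at most $\ln(2M)$.

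*Favoring two bidders at once.* For a conflicting pair $(w,w')$, put $I=S_w\cap S_{w'}$ and

$$D(t)=\prod_{i\le t,\ i\notin I}\rho_w(i)\rho_{w'}(i),\qquad L_w(t)=\prod_{i\le t,\ i\in I}\rho_w(i).$$

Define $L_{w'}$ in the same way. Outside $I$, at most one of the two factors differs from 1. So $D(t)$ is a martingale, and $D(N)$ is the density of a distribution $Q_{ww'}$. Whenever $L_w(t),L_{w'}(t)\ge1/2$,

$$D(t)=\frac{M^2p_w(t)p_{w'}(t)}{\nu^2L_w(t)L_{w'}(t)}\le16M^2p_w(t)p_{w'}(t). \tag{4}$$

Call an outcome *regular* for the pair if $L_w(t),L_{w'}(t)\ge1/2$ for all $t$.

Under $Q_{ww'}$, coordinate $i\in S_w$ is drawn with tilt $\rho_w(i)$ if $i\notin I$, and with no tilt otherwise. Hence $L_w(t)$ is the likelihood ratio of $P_w$ to $Q_{ww'}$ on the coordinates $S_w\cap[t]$. The relative entropy of their marginals on $S_w$ is $\kappa_{ww'}=\sum_{i\in I}k_w(i)$.

Let $A$ be the event that $L_w(t)<1/2$ for some $t$. Splitting $A$ by the first such $t$ gives $P_w(A)\le Q_{ww'}(A)/2$. Pinsker's inequality gives $Q_{ww'}(A)-P_w(A)\le\sqrt{\kappa_{ww'}/2}$. Hence $Q_{ww'}(A)\le\sqrt{2\kappa_{ww'}}$.

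By assumption 3, $\sum\kappa_{ww'}\le\delta M^2\ln(2M)\le M^2/64$. There are at least $M^2/2$ ordered conflicting pairs, so by concavity the average of $Q_{ww'}(A)$ is at most $1/4$. The same holds with $w$ and $w'$ exchanged. Therefore

$$\sum_{(w,w')}Q_{ww'}(\text{regular})\ge M^2/4. \tag{5}$$

*Stopping.* Put $Z_t=\sum_wp_w(t)$. Let $\tau\ge1$ be the first $t$ with $Z_t>2$, or $\infty$ if there is none. By (4), outcomes with $\tau=\infty$ contribute at most $16M^2\,\mathbb E[\Phi\mathbf 1_{Z\le2}]$ to the left side of (5).

Regular outcomes with $\tau=t$ lie in the event that $\tau=t$ and $L_w(t-1),L_{w'}(t-1)\ge1/2$. This event depends only on $\xi_1,\dots,\xi_t$, so its probability under $Q_{ww'}$ is computed with the density $D(t)$. We have $D(t)\le D(t-1)(1+\rho_w(t)+\rho_{w'}(t))$. Apply (4) at time $t-1$ and sum over pairs. The contribution is at most

$$16M^2\,\mathbb E\big[(Z_{t-1}^2+2Z_{t-1}Z_t)\mathbf 1_{\tau=t}\big]\le16M^2\cdot12\,\mathbb E\big[(Z_t-1)\mathbf 1_{\tau=t}\big],$$

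where we used $Z_{t-1}\le2<Z_t$. Since $Z_t$ is a martingale ending in $Z$, the last expectations sum over $t$ to at most $\mathbb E|Z-1|$. Comparing with (5) proves the lemma. □

**The graph.** The nodes are the $2\times2$ matrices over $\mathbb F_q$, and two are adjacent if their difference has rank one. For each of the $q+1$ one-dimensional subspaces of $\mathbb F_q^2$, the matrices with both columns in it form a subspace of size $q^2$. The cosets of these subspaces form a $(q+1,q^2)$-clique system with this graph, and $m=n(q+1)(q^2-1)/2\ge nq^3/2$.

For an edge $uv$, its *line* is $\{u+t(v-u):t\in\mathbb F_q\}$. Let $W^{uv}$ be the set of common neighbors of $u$ and $v$ outside the line. Two members of $W^{uv}$ conflict if they are distinct and non-adjacent.

Given a splitting and a common neighbor $w$, let $X^{uv}_w=1/|P|$ if $u$ and $v$ lie in the same part $P$ of $\pi_w$, and let $X^{uv}_w=0$ otherwise. Define $Z^{uv}$ and $\Phi^{uv}$ over $W^{uv}$ as in Lemma 6.3, and put

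$$\Psi^{uv}=\Phi^{uv}\mathbf 1_{Z^{uv}\le2}+12|Z^{uv}-1|.$$

Fix a radius-1 rule and its random string. Draw the identifiers independently and uniformly from $\{1,\dots,n^3\}$. A node that sees a repeated identifier does not split.

**Lemma 6.4.** *Every edge has $\mathbb E[\Psi^{uv}]\ge1/64$.*

*Proof.* Translations and multiplications by invertible matrices are automorphisms. So we may take $u=0$ and $v=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. A common neighbor then has $w_{22}=0$ and $w_{12}w_{21}=0$. Thus $W^{uv}=W_1\cup W_2$, where

$$W_1=\{w:w_{12}\ne0,\ w_{21}=w_{22}=0\}$$

and $W_2$ consists of the transposes. So $M=2q(q-1)$. For $w\in W_1$ and $w'\in W_2$ we have $\det(w-w')=w_{12}w'_{21}\ne0$. These are exactly the conflicting pairs, which gives assumption 2.

Condition on the identifiers on the line. The view of $w$ consists of the nodes $x$ outside the line with $\det(x-w)=0$. Transposition, and right multiplication by $\left(\begin{smallmatrix}1&0\\c&e\end{smallmatrix}\right)$ with $e\ne0$, fix the line pointwise. Together they act transitively on $W^{uv}$, which gives assumption 1.

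Let $x$ be in the view of some $w\in W_1$. Then $x$ is neither on the line nor in $W_2$, so $(x_{12},x_{22})\ne(0,0)$. A bidder $w'\in W_2$ sees $x$ only if

$$(x_{11}-w'_{11})x_{22}=x_{12}(x_{21}-w'_{21}).$$

This equation has at most $q$ solutions $w'$. The case $w\in W_2$ is symmetric. So assumption 3 holds with $\delta=1/(2(q-1))$ when $q\ge500$, and Lemma 6.3 applies. □

**Lemma 6.5.** *For every splitting, the sum of $\Psi^{uv}$ over the $2m$ ordered edges is at most $114\,\mathrm{dis}+28q\cdot\mathrm{per}$.*

*Proof.* Take an optimal partition of the persona graph. Suppose the edges $uv$, $uw$ and $vw$ form a triangle of personas inside a part $K$, and let $x$ be the persona of $w$ in it. Then put $f_w^{uv}=1/\max\{|K|,\deg x\}$. Otherwise put $f_w^{uv}=0$. We have $f_w^{uv}\le X_w^{uv}$ and $\sum_wf_w^{uv}\le1$.

Consider a part with $k$ personas, $e$ edges and $\bar e$ non-adjacent pairs. Suppose persona $x$ has $c_x$ cut edges and forms a triangle with $t_x\le k^2$ ordered pairs of the part. Its total $f$-weight is at least $t_x/(k+c_x)\ge t_x/k-c_x$. Also $\sum_xt_x\ge k(k-1)(k-2)-6k\bar e$. So the part carries weight at least

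$$2e-4\bar e-2k-\sum_xc_x.$$

Of this, at most $(q-2)k$ comes from triples with $w$ on the line of $uv$.

Put $F^{uv}=\sum_{w\in W^{uv}}f_w^{uv}$ and $\eta=4\,\mathrm{dis}+q\cdot\mathrm{per}$. Summing over parts gives $\sum F^{uv}\ge2m-\eta$. Each persona $x$ bids at most $\deg x$ in total, so $\sum Z^{uv}\le2m$. Hence

$$\sum(Z^{uv}-F^{uv})\le\eta,\qquad\sum|Z^{uv}-1|\le2\eta.$$

When $Z^{uv}\le2$, we have

$$\Phi^{uv}\le4(Z^{uv}-F^{uv})+\sum_{(w,w')\text{ in conflict}}f_w^{uv}f_{w'}^{uv}.$$

A non-zero product here comes from an ordered edge and an ordered non-adjacent pair in the same part, and it is at most $1/k^2$. So these products sum, over all ordered edges, to at most $2\,\mathrm{dis}$. Altogether $\sum\Psi^{uv}\le2\,\mathrm{dis}+28\eta$, as claimed. □

*Proof of Theorem 6.2.* Lemmas 6.4 and 6.5 give $\mathbb E[\mathrm{dis}+q\cdot\mathrm{per}]\ge m/3648$, and this remains true after averaging over the random string. Identifiers repeat with probability at most $1/(2n)$. We always have $\mathrm{dis}+q\cdot\mathrm{per}\le(1+2q)m$. So some assignment without repeats has expectation at least $m/3648-(1+2q)m/(2q^4)\ge m/4000$. □

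The order $d^2$ is exact for this graph. The lines partition the edges into cliques, with $d^2$ lines through each node. A node can find them in its ego-net, since the line of an edge is the intersection of the two maximal cliques containing it.

## 7 CONCLUSIONS AND FUTURE WORK

Measured by splits plus disagreements, the best worst-case ratio of ego-splitting is $\Theta(\sqrt n)$, and Pivot attains it. A better local algorithm, or a constant number of additional hops, can change only the constant. Stronger guarantees for this cost need assumptions beyond the absence of noise, such as restrictions on how memberships are chosen or clusters of size about $d^2$.

Two questions remain open. We do not know whether the factor $R^{5/2}$ in Corollary 4.2 is optimal for growing $R$. For clique systems with $d$ clusters per node and arbitrary sizes, a radius-1 rule achieves zero disagreements with $O(d^3)$ personas per node, by keeping the large cliques of Proposition 6.1 and isolating all other edges. Our lower bounds give only $\Omega(d^2)$.
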